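# Erdős–Rényi side observations with switching costs: the price of unknown rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kocák, Neu and Valko studied adversarial bandits with $N$ arms and $T$ rounds in which every unplayed arm shows its loss with a hidden probability $r_t$. They proved that hiding $r_t$ costs almost nothing when $r_t\ge \log T/(2N-2)$, and asked whether this condition is needed. We show that a condition of this order is needed once the learner pays for switching arms. Let $H=T/N$ and $\log T\ll N\le T^{1-\Omega(1)}$, and suppose that $r_t\ge c\log H/(N-1)$. A learner that is told the rates has regret at most $NH^{1/2+o(1)}$ for every $c>0$. With hidden rates and $c\le0.0347$, the minimax regret is $NH^{\gamma(c)+o(1)}$, for an explicit curve $\gamma$ that falls continuously from $2/3$ to about $0.518$. The exponent $1/2$ is attainable if $c\ge 1/(2\pi^2)\approx0.0507$ and unattainable if $c\le0.045$. For fixed $N$, the regret is of order $T^{2/3}$ up to logarithms, even if every $r_t$ is at least $0.99$.

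## 1 INTRODUCTION

An online learner picks one of $N$ arms in each of $T$ rounds and tries to do almost as well as the best arm. Its feedback may range from the loss of its own arm to the losses of all arms. Mannor and Shamir (2011) described the intermediate cases by graphs of *side observations*. In many applications a change of arm also has a cost: a sensor must be woken up, or a campaign replaced. Feedback then matters much more. With unit switching costs, the regret grows as $\sqrt T$ under full information (Kalai and Vempala, 2005; Geulen et al., 2010). Under bandit feedback it is $\widetilde\Theta(N^{1/3}T^{2/3})$ (Arora et al., 2012; Dekel et al., 2014).

Alon et al. (2013) considered Erdős–Rényi side observations, where each unplayed arm is seen independently with probability $r$. Kocák, Neu and Valko (2016) let an adversary choose a hidden rate $r_t$ in every round. Their algorithm Exp3-Res has regret of order $\sqrt{\sum_t(1/r_t)\log N}$, apart from an additive term, provided that $r_t\ge\log T/(2N-2)$. This matches the bound available to a learner that knows the rates.

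We ask how far this guarantee extends when switches are charged and all rates lie in $[r,1]$. If the rates are disclosed, the regret is $\widetilde O(\sqrt{T/r})$ for every $r$. If they are hidden, the same holds under the condition of Kocák et al. Our main result is that **this condition can be weakened by only a constant factor**. When $\log T\ll N=T^{o(1)}$, regret $T^{1/2+o(1)}$ remains possible if their threshold is divided by $\pi^2\approx 9.87$, and becomes impossible if it is divided by $11.1$. Further down we find the exact exponent of the minimax regret, which takes every value in $[0.518,2/3)$. When $Nr=o(\log T)$, side observations do not improve the bandit exponent at all.

Switching costs with feedback graphs were studied by Rangi and Franceschetti (2019) and Arora et al. (2019). Cesa-Bianchi et al. (2026) characterize the graphs on which these costs force regret of order $T^{2/3}$. Cheng et al. (2023) obtain intermediate exponents by limiting the number of extra observations. In those problems the learner lacks observations. In ours it has enough observations for $\sqrt T$ regret, but cannot weight them correctly. Unknown observation probabilities that are constant in time were treated by Ghari and Shen (2021) and Esposito et al. (2022). Cohen et al. (2016) mask a good arm by linking its loss to its own observation probability. We borrow the idea of linking losses to feedback, although here all arms must share one rate.

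For the rates we consider, the best earlier bounds we know are $\widetilde\Omega(\sqrt{T/r})$ (Alon et al., 2013) and the bandit bound $\widetilde O(N^{1/3}T^{2/3})$. We improve both by polynomial factors.

Our proofs reduce the game to a trade-off between bias and variance for functions of a binomial count. Such trade-offs go back to Good and Toulmin (1956). Ours is closest to the one in support-size estimation, for which Wu and Yang (2019) found the order of the exponent. The regret exponent depends on its exact constant. The combination of duality and complex analysis that we use follows Moitra and Saks (2013), Polyanskiy et al. (2017) and Polyanskiy and Wu (2019). The lower bound also uses the multi-scale random walk of Dekel et al. (2014).

## 2 PROBLEM DEFINITION

The learner knows $N\ge2$, $T\ge2$ and $r\in(0,1)$. Before play, the environment fixes losses $\ell_t\in[0,1]^N$ and rates $r_t\in[r,1]$. Round $t$ proceeds as follows.

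1. The learner picks an arm $I_t\in[N]$, possibly at random.
2. It pays $\ell_{t,I_t}$, plus $1$ if $t>1$ and $I_t\ne I_{t-1}$.
3. It sees $\ell_{t,I_t}$. For each $i\ne I_t$, it sees $(i,\ell_{t,i})$ independently with probability $r_t$.

With $S$ the number of switches, the regret is
$$R_T=\max_{j\in[N]}\mathbb E\Big[\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,j})+S\Big].$$
Let $R^*$ be the infimum over learners of the supremum of $R_T$ over environments. Throughout, $C$ denotes a universal constant that may change from line to line.

Put $n=N-1$. The number $K_t$ of side observations has law $P_{r_t}$, where
$$P_x(k)=\binom nkx^k(1-x)^{n-k}.$$
A learner that knew $r_t$ would weight each side observation by $1/r_t$. The natural substitute $n/K_t$ is biased, since it misses the rounds with $K_t=0$. The other rounds can be reweighted to make up for these, at a cost in variance.

We call $w=(w_0,\dots,w_n)\in\mathbb R^{n+1}$ a *correction* if $w_0=1$. A round with $k$ side observations will get weight $1-w_k$. Define $f_w(x)=\sum_kw_kP_x(k)$ and
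$$B(w)=\max_{x\in[r,1]}|f_w(x)|,\qquad V(w)=\max_{x\in[r,1]}\sum_kw_k^2P_x(k),\qquad V_-(w)=\max_{x\in[r,1]}\sum_k\frac{w_k^2}{k+1}P_x(k).$$
The plain correction $e_0=(1,0,\dots,0)$ has $B=V=(1-r)^n$. This is the bias bound that leads to the condition of Kocák et al.

## 3 ALGORITHM

Fix a correction $w$. Write $B=B(w)$, $V=V(w)$, $f_t=f_w(r_t)$ and
$$Q=4\min\{N,1/r\}+2NV.$$

We first make the side information independent of the played arm. Take the set of side-observed arms and, with probability $K_t/N$, replace a uniformly chosen member by $I_t$. Call the result $A_t$, and set
$$Y_{t,i}=\frac N{K_t}(1-w_{K_t})\,\ell_{t,i}\,\mathbf 1\{i\in A_t\},$$
with $Y_t=0$ if $K_t=0$.

**Lemma 1.** *The pair $(K_t,A_t)$ is independent of everything drawn before it, including $I_t$. Moreover, $\mathbb EY_{t,i}=(1-f_t)\ell_{t,i}$ and $\mathbb EY_{t,i}^2\le Q$.*

*Proof.* Given the past and $I_t$, the count $K_t$ has law $P_{r_t}$. Given also $K_t=k$, the set $A_t$ contains $I_t$ with probability $k/N$ and is symmetric in the other arms. It is therefore a uniform $k$-subset of $[N]$. This gives the independence and, as $w_0=1$, the mean. Finally,
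$$\mathbb EY_{t,i}^2\le\mathbb E\Big[\frac N{K_t}(2+2w_{K_t}^2);\,K_t\ge1\Big]\le4\,\mathbb E\frac N{K_t+1}+2NV,$$
and $\mathbb E\frac N{K_t+1}=\frac{1-(1-r_t)^N}{r_t}\le\min\{N,1/r\}$. ∎

The missing part $f_t\ell_t$ must be estimated from the played arm. For this we work in batches, as Arora et al. (2012) do. Holding one arm for a whole batch would react too slowly to $Y_t$. We therefore hold two arms and move between them with one random threshold, in the manner of lazy experts algorithms. Let $\operatorname{clip}$ denote projection onto $[-\frac12,\frac12]$.

> **Algorithm 1: Exp3-Pair**
>
> **Input:** a correction $w$ with $B\le1$, a probability $\rho\in(0,1]$, an integer $M\ge1$.
>
> **Initialization:** $\eta=1/(192M)$, and $q$ is uniform on $[N]$.
>
> **For each batch:**
>
> 1. Draw $J\sim q$, $J'\sim q$ and $U$ uniform on $[-1,1]$, independently. Set $y\leftarrow0\in\mathbb R^N$.
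> 2. In each round $t$, let $X_t=24\eta(y_J-y_{J'})$. Play $J$ if $U\ge\operatorname{clip}(X_t)$, and $J'$ otherwise. Set $y\leftarrow y+Y_t$. Then end the batch with probability $\rho$. End it in any case if its length is $M$ or if $t=T$.
> 3. With $m$ the length of the batch, compute for every arm $i$
> $$\widehat L_i=y_i+\frac4{q_i}\mathbf 1\{J=i,\ U\ge\tfrac12\}\sum_{t\in\text{batch}}w_{K_t}\ell_{t,i},$$
> $$\nu_i=2mQ+\frac8{q_i}(mV+m^2B^2),\qquad \widetilde L_i=\operatorname{clip}(\eta\widehat L_i)-\min\{\eta^2\nu_i,1\}.$$
> 4. Multiply each $q_i$ by $e^{-\widetilde L_i}$ and normalize.

If $U\ge\frac12$, then $J$ is played throughout the batch, so $\widehat L$ uses only observed losses. The term subtracted in $\widetilde L_i$ offsets the bias of clipping, like the bonus in Exp3.P (Auer et al., 2002).

**Theorem 1.** *For every correction $w$, we have $R^*\le C\,\Psi\log N$, where*
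$$\Psi=\sqrt{T\min\{N,1/r\}}+\sqrt{NT\,V(w)}+N^{1/3}\big(T\,B(w)\big)^{2/3}.$$
*If $r_t$ is disclosed after round $t$, regret $C\sqrt{T/r}\,\log N$ is attainable for every $r$.*

The plain correction has $NB=NV\le\min\{N,1/r\}$. If $r\ge\log T/(2n)$, it also has $B\le T^{-1/2}$, so $\Psi\le3\sqrt{T/r}$. Under the condition of Kocák et al., hiding the rates therefore remains almost free.

## 4 LOWER BOUND AND MINIMAX RATE

The next theorem shows that small regret requires a good correction, whatever the learner.

**Theorem 2.** *Let $v\ge4$ and $\beta>0$. If no correction satisfies both $V_-(w)\le v$ and $B(w)\le\beta$, then*
$$R^*+1\ge\frac1C\min\Big\{\beta T,\ \sqrt{NTv},\ \frac{N^{1/3}(\beta T)^{2/3}}{\log T}\Big\}.$$

**Corollary 1.** *Fix $N$ and $r<1$, and let $\beta_*=1/\mathsf T_n\big(\frac{1+r}{1-r}\big)$, where $\mathsf T_n$ is the Chebyshev polynomial of degree $n$. For all large $T$,*
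$$\frac{N^{1/3}(\beta_*T)^{2/3}}{C\log T}\le R^*\le C\,N^{1/3}(\beta_*T)^{2/3}\log N.$$

*Proof.* As $w$ ranges over the corrections, $f_w$ ranges over the real polynomials of degree at most $n$ with value $1$ at $0$. Chebyshev's extremal theorem gives $\min_wB(w)=\beta_*$. Apply Theorem 1 to the minimizer, and Theorem 2 with $\beta=\beta_*/2$ and $v=T$. ∎

When $N$ grows with $T$, the variance must also be controlled. For $\theta\in(0,\pi/2]$, let $D(\theta)=3\pi-2\theta-\sin2\theta$, and define $\gamma$ parametrically by
$$c=\frac{\sin^2\theta}{\pi D(\theta)},\qquad\gamma(c)=1-\frac\pi{D(\theta)}.\tag{1}$$
As $\theta$ grows, $c$ increases from $0$ to $1/(2\pi^2)$ and $\gamma$ decreases from $2/3$ to $1/2$. Set $\gamma(c)=1/2$ for larger $c$. Let $\theta_1=\arctan(\pi/2)$, and let $c_1$ be the corresponding value of $c$.

| $\theta$ | $\to0$ | $0.25$ | $0.5$ | $0.75$ | $\theta_1$ | $\pi/2$ |
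|---|---|---|---|---|---|---|
| $c$ | $0$ | $0.0023$ | $0.0096$ | $0.0213$ | $0.0348$ | $0.0507$ |
| $\gamma(c)$ | $2/3$ | $0.6280$ | $0.5857$ | $0.5465$ | $0.5175$ | $1/2$ |

We can now state the main result.

**Theorem 3.** *Fix $c>0$ and $\varepsilon_0>0$. Let $T\to\infty$ with $N/\log T\to\infty$ and $N\le T^{1-\varepsilon_0}$. Put $H=T/N$ and $r=c\log H/(N-1)$, and write $R^*=NH^{\gamma_T}$.*

1. *If $c\le c_1$, then $\gamma_T\to\gamma(c)$.*
2. *For every $c$,*
$$\max\Big\{\frac12,\ \frac{2\pi-2\theta_1-4\pi c}{3\pi-2\theta_1}\Big\}\le\liminf\gamma_T\le\limsup\gamma_T\le\gamma(c).$$

*In particular, $\gamma_T\to1/2$ if $c\ge1/(2\pi^2)$, and $\liminf\gamma_T>1/2$ if $c<(\pi-2\theta_1)/(8\pi)=0.0451\ldots$*

With disclosed rates, Theorem 1 gives regret at most $NH^{1/2+o(1)}$ for every $c>0$.

## 5 PROOF OF THEOREM 1

We begin with the cost of clipping.

**Lemma 2.** *If $|\mathbb EX|\le\frac14$, then $\mathbb E|X-\operatorname{clip}(X)|\le\operatorname{Var}X$.*

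*Proof.* We have $|X-\operatorname{clip}(X)|\le(|X-\mathbb EX|-\frac14)_+\le(X-\mathbb EX)^2$. ∎

We may assume that $B\le1$, since otherwise $e_0$ has smaller $\Psi$. We may also assume that $\Psi\le T$, since a fixed arm has regret at most $T$.

Condition on the partition into batches, and consider a batch of length $m$ given its initial $q$. Let $L$ be the sum of its loss vectors. Let $y_t$ be the value of $y$ before round $t$, and let $y$ be its final value. Their means $\bar y_t$ and $\bar y$ lie in $[0,2m]^N$. By Lemma 1, the pairs $(K_t,A_t)$ are independent of each other and of $(J,J',U)$. We write $\operatorname{Var}_q$ and $\operatorname{Cov}_q$ for moments over a coordinate drawn from $q$.

**The loss of $q$.** Lemma 1 gives $\mathbb E\widehat L_i=L_i$. It also gives $\operatorname{Var}\widehat L_i\le\nu_i$, because $\operatorname{Var}y_i\le mQ$ and $\mathbb E(\sum_tw_{K_t}\ell_{t,i})^2\le mV+m^2B^2$. By Lemma 2, the bias of $\operatorname{clip}(\eta\widehat L_i)$ is at most $\min\{\eta^2\nu_i,1\}$ in absolute value. Hence
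$$\eta L_i-2\eta^2\nu_i\le\mathbb E\widetilde L_i\le\eta L_i.$$
Put $d_i=\widetilde L_i-\eta\langle q,L\rangle$. Then $d_i\ge-1.6$ and
$$\mathbb Ed_i^2\le6\eta^2\nu_i+3\eta^2(L_i-\langle q,L\rangle)^2.$$
Since $e^{-d}\le1-d+d^2$ for $d\ge-1.6$,
$$\mathbb E\log\sum_iq_ie^{-\widetilde L_i}\le-\eta\langle q,L\rangle+8\eta^2\langle q,\nu\rangle+3\eta^2\operatorname{Var}_qL.$$
Summed over batches, the logarithms telescope to at least $-\log N-\sum\widetilde L_j$ for any arm $j$. Also $\|L-\bar y\|_\infty\le mB$, so $\operatorname{Var}_qL\le2\operatorname{Var}_q\bar y+2m^2B^2$. Therefore
$$\mathbb E\sum_{\text{batches}}\langle q,L\rangle-\sum_t\ell_{t,j}\le\frac{\log N}\eta+\eta\,\mathbb E\sum_{\text{batches}}\big(8\langle q,\nu\rangle+6m^2B^2+6\operatorname{Var}_q\bar y\big).\tag{2}$$

**The gain inside a batch.** Moving between $J$ and $J'$ cancels the last term of (2). Averaged over $U$, the loss in round $t$ is
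$$\tfrac12(\ell_{t,J}+\ell_{t,J'})-\tfrac12\operatorname{clip}(X_t)(\ell_{t,J}-\ell_{t,J'}).$$
Given $J$ and $J'$, we have $|\mathbb EX_t|\le48\eta m\le\frac14$ and $\operatorname{Var}X_t\le4(24\eta)^2mQ\le12\eta Q$. Lemma 2 gives
$$\mathbb E\ell_{t,I_t}\le\langle q,\ell_t\rangle-24\eta\operatorname{Cov}_q(\bar y_t,\ell_t)+6\eta Q.\tag{3}$$
Split $\ell_t=\mathbb EY_t+f_t\ell_t$. The vectors $\mathbb EY_t\in[0,2]^N$ are the increments of $\bar y_t$, so
$$\sum_{t\in\text{batch}}\operatorname{Cov}_q(\bar y_t,\mathbb EY_t)\ge\tfrac12\operatorname{Var}_q\bar y-\tfrac m2.$$
For the other part,
$$|f_t\operatorname{Cov}_q(\bar y_t,\ell_t)|\le B\sqrt{\operatorname{Var}_q\bar y_t}\le\tfrac\rho4\operatorname{Var}_q\bar y_t+B^2/\rho.$$

Now average over the partition. Each partial sum within a batch becomes its final sum with conditional probability at least $\rho$. Hence
$$\rho\,\mathbb E\sum_t\operatorname{Var}_q\bar y_t\le\mathbb E\sum_{\text{batches}}\operatorname{Var}_q\bar y.$$
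Summing (3) thus yields
$$\mathbb E\sum_t\ell_{t,I_t}\le\mathbb E\sum_{\text{batches}}\big(\langle q,L\rangle-6\eta\operatorname{Var}_q\bar y\big)+\eta T(12+24B^2/\rho+6Q).$$
Rounds $t$ and $t'$ share a batch with probability at most $(1-\rho)^{|t-t'|}$, so $\mathbb E\sum m^2\le2T/\rho$. Combining with (2), and using $\langle q,\nu\rangle=2mQ+8N(mV+m^2B^2)$, we obtain
$$\mathbb E\sum_t(\ell_{t,I_t}-\ell_{t,j})\le\frac{\log N}\eta+C\eta T\Big(Q+\frac{NB^2}\rho\Big).\tag{4}$$

**Switches.** The expected number of switches between batches is at most $\rho T+T/M$. Inside a batch, a switch requires $U$ to lie between $\operatorname{clip}(X_t)$ and $\operatorname{clip}(X_{t+1})$. This has probability at most $\frac12\mathbb E|X_{t+1}-X_t|\le24\eta\sqrt Q\le24\eta Q$.

Take $M=\lceil\Psi\rceil$ and $\rho=\Psi/T$. Since $T\le TQ\le6\Psi^2$ and $NB^2T^2\le\Psi^3$, every term is at most $C\Psi\log N$.

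If the rates are disclosed, use $Y_{t,i}=N\ell_{t,i}\mathbf 1\{i\in A_t\}/(nr_t)$ and $\widehat L=y$. The same proof applies with $f_t=B=V=0$, $Q=2/r$ and $\Psi=\sqrt{T/r}$. ∎

## 6 PROOF OF THEOREM 2

Consider a random pair $(x,s)\in[r,1]\times[-1,1]$, and given this pair draw $K\sim P_x$. The environment will use $x$ as the rate and multiply its signal by $s$. Define
$$\mu=\mathbb Es,\qquad\sigma(k)=\mathbb E[s\mid K=k],\qquad\chi=\mathbb E\big[(K+1)\sigma(K)^2;\,K\ge1\big].$$
Here $\mu$ measures how much of the signal counts toward the regret, and $\chi$ measures how much is visible in rounds with side observations.

**Lemma 3.** *Under the hypothesis of Theorem 2, some pair has $\mu\ge\beta/2$ and $\chi\le\beta^2/v$.*

*Proof.* Let $\mathcal C\subset\mathbb R^{n+1}$ be the convex hull of the vectors $\pm P_x/\beta$ and $(g_kP_x(k))_k$, where $x\in[r,1]$ and $\sum_k(k+1)g_k^2P_x(k)\le1/v$. Vectors of the second kind can be written as $(u_k\sqrt{P_x(k)/(k+1)})_k$ with $\|u\|_2^2\le1/v$. So $\mathcal C$ is compact, and its support function at $w\in\mathbb R^{n+1}$ is
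$$\max\big\{B(w)/\beta,\ \sqrt{V_-(w)/v}\big\}.$$
By the hypothesis and homogeneity, this is at least $w_0$ for every $w$. Hence $e_0\in\mathcal C$.

Read a convex combination representing $e_0$ as a random triple $(x,s,g)$, with $s\in\{0,\pm1\}$. Then
$$\mathbb E\big[(s/\beta+g_K)\mathbf 1\{K=k\}\big]=\mathbf 1\{k=0\},\qquad\mathbb E\big[(K+1)g_K^2\big]\le1/v.$$
Summing over $k$ gives $\mu/\beta=1-\mathbb Eg_K\ge1-v^{-1/2}\ge\frac12$. For $k\ge1$ we get $\sigma(k)=-\beta\,\mathbb E[g_K\mid K=k]$, and Jensen's inequality gives $\chi\le\beta^2/v$. ∎

Theorem 2 follows from Lemma 3 and the next lemma.

**Lemma 4.** *For every pair with $\mu>0$,*
$$R^*+1\ge\frac1C\min\Big\{\mu T,\ \mu\sqrt{NT/\chi},\ \frac{N^{1/3}(\mu T)^{2/3}}{\log T}\Big\}.$$

*Proof.* Fix a learner with worst-case regret $R$, and let $0<\epsilon\le\frac14$.

**The walk.** We use the process of Dekel et al. (2014). Let $h=\lfloor\log_2T\rfloor+1$, and let $t^-$ be $t$ with its lowest nonzero binary digit set to zero. Put $W_0=0$ and $W_t=W_{t^-}+\xi_t$, where the $\xi_t$ are independent centered Gaussians of variance $1/(32h^2)$. Each $W_t$ is a sum of at most $h$ of them, so
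$$\mathbb P(|W_t|>\tfrac14)\le2e^{-h}\le2/T.$$
The intervals $(t^-,t]$ have at most $h$ different lengths, and those of equal length are disjoint. So each round lies in at most $h$ of them.

**The environments.** For $j\in\{0,1,\dots,N\}$, environment $j$ draws the walk and independent copies $(r_t,s_t)$ of $(x,s)$. It sets $\ell_{t,i}=(1-Z_{t,i})/2$, where the signs $Z_{t,i}\in\{\pm1\}$ depend on a fresh fair coin.

- On heads, all $N$ signs are equal, and their mean is $s_t\operatorname{clip}(W_t)$.
- On tails, the signs are independent, and $Z_{t,i}$ has mean $s_t\epsilon\mathbf 1\{i=j\}$.

All of this can be drawn before play, so the guarantee $R$ applies. In environment $0$ all arms have the same conditional mean, which gives $\mathbb E_0S\le R$. If $T_j$ counts the plays of arm $j\ge1$, then
$$R\ge\frac{\epsilon\mu}4\,(T-\mathbb E_jT_j).\tag{5}$$

**The information.** In environment $j$, append $G_t=W_t+\epsilon\mathbf 1\{I_t=j\}$ to the transcript just after $I_t$. Set $G_0=0$ and $I_0=0$. Let $\mathbb P_j$ be the law of the extended transcript. We bound $\sum_{j\ge1}\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$ by the chain rule.

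Given the past and $I_t$, the increment $G_t-G_{t^-}$ is Gaussian with variance $1/(32h^2)$. Its mean is $0$ under $\mathbb P_0$ and $\epsilon(\mathbf 1\{I_t=j\}-\mathbf 1\{I_{t^-}=j\})$ under $\mathbb P_j$. The divergences sum over $j$ to at most $32h^2\epsilon^2\mathbf 1\{I_t\ne I_{t^-}\}$. At most $h(S+1)$ rounds have $I_t\ne I_{t^-}$. So these terms contribute at most $32h^3\epsilon^2(R+1)$.

Now condition also on $G_t$, which determines $W_t$ under each hypothesis. The count $K_t$ and the observed set have the same law in all environments. The law of the signs is affine in $s_t$, so given $K_t=k$ we may replace $s_t$ by $\sigma(k)$. Two signs with means $m,m'\in[-\frac12,\frac12]$ have divergence at most $2(m-m')^2$.

- Suppose $k\ge1$. Revealing the coin can only increase the divergence. On heads, the means under $\mathbb P_0$ and $\mathbb P_j$ differ by at most $|\sigma(k)|\epsilon\mathbf 1\{I_t=j\}$. On tails, only the mean of $Z_{t,j}$ differs, by $|\sigma(k)|\epsilon$. Only the $k+1$ observed arms $j$ contribute, so the sum is at most $2(k+1)\sigma(k)^2\epsilon^2$.
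- Suppose $k=0$. The learner sees one sign. Under $\mathbb P_0$ its mean is $\frac12\sigma(0)\operatorname{clip}(G_t)$. The mean changes only for $j=I_t$, where it is $\frac12\sigma(0)(\operatorname{clip}(G_t-\epsilon)+\epsilon)$. These agree when $|G_t|\le\frac14$, so the sum is at most $\epsilon^2\mathbf 1\{|G_t|>\frac14\}$.

Under $\mathbb P_0$ we have $G_t=W_t$. The two cases therefore contribute at most $\epsilon^2(2T\chi+2)$ over all rounds, and
$$\sum_{j=1}^N\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\epsilon^2\Gamma,\qquad\Gamma=34h^3(R+1)+2T\chi.$$

**Conclusion.** Pinsker's and Jensen's inequalities give
$$\frac1N\sum_{j=1}^N\mathbb E_jT_j\le\frac TN+T\epsilon\sqrt{\frac\Gamma{2N}}.$$
For $\epsilon=\frac14\min\{1,\sqrt{N/\Gamma}\}$ the right side is at most $3T/4$. Averaging (5) yields
$$R\ge\frac{\mu T}{64}\min\{1,\sqrt{N/\Gamma}\}.$$
If $\Gamma\le N$, this gives the first term of the lemma. Otherwise, either $\Gamma\le4T\chi$, which gives the second, or $\Gamma\le68h^3(R+1)$, which gives the third. ∎

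## 7 PROOF OF THEOREM 3

Let $\lambda=nr=c\log H$. The assumptions give $\lambda\to\infty$, $r\to0$ and $\log T=H^{o(1)}$. For $\theta\in(0,\pi/2)$ define
$$a=\frac{\pi(\pi-2\theta-\sin2\theta)}{2\sin^2\theta},\qquad b=\frac{\pi(2\theta+\sin2\theta)}{2\sin^2\theta}.$$
Both lemmas below work in the strip $0\le\operatorname{Im}\zeta\le\pi/2$. We write $\mathrm i$ for the imaginary unit. Implied constants may depend on $\theta$.

**Lemma 5.** *For fixed $\theta\in(0,\pi/2)$, there are corrections with $V(w)\le e^{2\lambda(a+o(1))}$ and $B(w)\le e^{-\lambda(b-o(1))}$.*

*Proof.* We first treat Poisson counts. Let $\phi(\zeta)=-\mathrm i\pi(\zeta/\sin^2\theta-\coth\zeta)$, so that
$$\operatorname{Re}\phi(u+\mathrm i\psi)=\frac{\pi\psi}{\sin^2\theta}+\frac{\pi\sin2\psi}{\cosh2u-\cos2\psi}.\tag{6}$$
For $k\ge0$ define
$$\kappa_k=\int_{\operatorname{Im}\zeta=\pi/2}\Big(1-\frac{\mathrm i\pi}\zeta\Big)^ke^{\lambda\phi(\zeta)-\zeta^2}\,d\zeta.$$
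The Gaussian factor lets us move the line to any height $\psi\in(0,\pi/2]$. We use three choices.

*Height $\pi/2$.* Here $|1-\mathrm i\pi/\zeta|=1$ and $\operatorname{Re}\phi=a+b$. So $|\kappa_k|=O(e^{\lambda(a+b)})$, uniformly in $k$.

*Height $\theta$.* By (6), $\operatorname{Re}\phi(u+\mathrm i\theta)$ equals $b$ at $u=0$ and decreases strictly in $|u|$. Moreover, $\phi'(\mathrm i\theta)=0$ and $\phi''(\mathrm i\theta)=-2\pi\cot\theta/\sin^2\theta<0$. Laplace's method gives $|\kappa_0|=\Theta(\lambda^{-1/2}e^{\lambda b})$.

*Height tending to $0$.* If $K'$ is Poisson with mean $\lambda z$ and $z\ge1$, then
$$\mathbb E\kappa_{K'}=\int\exp\Big(\lambda\Big(\phi(\zeta)-\frac{\mathrm i\pi}\zeta\Big)-\frac{\mathrm i\pi\lambda(z-1)}\zeta-\zeta^2\Big)d\zeta.$$
The second term in the exponent has nonpositive real part in the upper half-plane. The function $\coth\zeta-1/\zeta$ is real on the real axis and has bounded derivative in the strip. So the real part of the first term tends to $0$ uniformly in $u$ as $\psi\downarrow0$. Hence $|\mathbb E\kappa_{K'}|\le\sqrt\pi$.

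The sequence $w^\circ_k=\operatorname{Re}(\kappa_k/\kappa_0)$ thus satisfies
$$w_0^\circ=1,\qquad\sup_k|w_k^\circ|=O(\sqrt\lambda\,e^{\lambda a}),\qquad|\mathbb Ew^\circ_{K'}|=O(\sqrt\lambda\,e^{-\lambda b}),$$
uniformly over Poisson means of at least $\lambda$.

To pass to binomial counts, let $\delta=r^{1/4}$ and construct $w^\circ$ with $(1-\delta)\lambda$ in place of $\lambda$. Take an infinite sequence of Bernoulli($x$) trials and an independent Poisson variable $n'$ of mean $(1-\delta)n$. Let $K$ and $K'$ count the successes among the first $n$ and $n'$ trials. For $x\ge r$, the count $K'$ is Poisson with mean at least $(1-\delta)\lambda$. Set
$$w_k=\mathbb E[w^\circ_{K'}\mid K=k,\ n'\le n].$$
This does not depend on $x$, and it satisfies $w_0=1$ and $|w_k|\le\sup|w^\circ|$. Also $f_w(x)=\mathbb E[w^\circ_{K'}\mid n'\le n]$. By Chernoff's bound,
$$\mathbb P(n'>n)\le e^{-\delta^2n/2}=e^{-\lambda/(2\sqrt r)}.$$
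Since $r\to0$, conditioning on $n'\le n$ changes the expectation by $o(e^{-\lambda b})$. ∎

The next lemma shows that these exponents are optimal for $\theta\le\theta_1$.

**Lemma 6.** *Fix $\theta\in(0,\theta_1)$ and real numbers $a',b'$ with*
$$2\theta a'-(\pi-2\theta)b'+\pi^2\cot\theta<0.\tag{7}$$
*For all large $T$, no correction has both $V_-(w)\le e^{2\lambda a'}$ and $B(w)\le e^{-\lambda b'}$.*

*Proof.* Suppose that $w$ has both properties. For complex $x$, let $\Lambda=|x|+|1-x|\ge1$ and $x'=|x|/\Lambda$. Then $|P_x(k)|=\Lambda^nP_{x'}(k)$. If $x'\ge r$, the Cauchy–Schwarz inequality gives
$$|f_w(x)|\le\Lambda^n\sqrt{V_-(w)(1+n|x|)}.$$
We have $\Lambda\le1+|x|-\operatorname{Re}x+|x|^2/2$. For $x=rz$, the condition $x'\ge r$ holds whenever $|z|\ge1/(1-2r)$. For such $z$,
$$\frac{\log|f_w(rz)|}\lambda\le a'+|z|-\operatorname{Re}z+\frac{r|z|^2}2+\frac{\log(1+\lambda|z|)}{2\lambda}.\tag{8}$$

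Now substitute
$$z(\zeta)=\zeta^2(\coth^2\zeta+\cot^2\theta).$$
This function is holomorphic on the closed strip, is $O(1+|\zeta|^2)$, and vanishes at $\mathrm i\theta$. So $F(\zeta)=f_w(rz(\zeta))$ is holomorphic with polynomial growth, and $F(\mathrm i\theta)=1$. Let $\omega$ be the harmonic measure of the strip seen from $\mathrm i\theta$. Its tails decay exponentially. Subharmonicity of $\log|F|$ gives
$$0\le\int\log|F|\,d\omega.\tag{9}$$

The map $\tau=\coth\zeta$ takes the open strip conformally onto the lower half-plane. It sends $\mathrm i\theta$ to $-\mathrm i\cot\theta$ and the upper edge to $(-1,1)$. Thus
$$d\omega=\frac{\cot\theta\,d\tau}{\pi(\tau^2+\cot^2\theta)},$$
and the upper edge has measure $2\theta/\pi$.

*The upper edge.* Here $|z|\ge\frac{\pi^2}4\cot^2\theta>1$, because $\theta<\theta_1$. So (8) applies once $r$ is small. Also $|z|-\operatorname{Re}z=\frac{\pi^2}2(\tau^2+\cot^2\theta)$, whose integral against $\omega$ over this edge is $\pi\cot\theta$.

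*The lower edge.* Here $z$ is real and $z\ge(\zeta\coth\zeta)^2\ge1$. Where $rz\le1$, we have $\log|F|\le-\lambda b'$. The rest of the edge has measure $o(1)$, and there (8) applies with $|z|-\operatorname{Re}z=0$.

The last two terms of (8) integrate to $o(1)$. Dividing (9) by $\lambda$ gives
$$0\le\frac{2\theta}\pi a'-\Big(1-\frac{2\theta}\pi\Big)b'+\pi\cot\theta+o(1),$$
which contradicts (7) for large $T$. ∎

**The upper bound.** For $c<1/(2\pi^2)$, choose $\theta$ by (1). Theorem 1 and Lemma 5 give
$$R^*\le NH^{o(1)}\big(H^{1/2+ca}+H^{2(1-cb)/3}\big).$$
We have $ca=\frac12-\frac\pi{D(\theta)}$ and $cb=\frac{3\pi}{2D(\theta)}-\frac12$, so both exponents equal $\gamma(c)$. Larger values of $c$ follow by letting $\theta\uparrow\pi/2$, since $R^*$ is nonincreasing in $r$.

**The lower bound.** The constant pair $(x,s)=(r,1)$ has $\mu=1$ and $\chi\le1+\lambda$. Lemma 4 therefore gives $\liminf\gamma_T\ge\frac12$.

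Next, fix $\theta<\theta_1$ and put
$$g_\theta(c)=\frac{2\pi-2\theta-2\pi^2c\cot\theta}{3\pi-2\theta}.$$
Suppose that $\frac12<g<g_\theta(c)$. Then (7) holds with $a'=(g-\frac12)/c$ and $b'=(1-\frac32g)/c$. By Lemma 6, Theorem 2 applies for large $T$ with $v=H^{2g-1}$ and $\beta=H^{3g/2-1}$. Its three terms are $NH^{3g/2}$, $NH^g$ and $NH^g/\log T$. Hence $\liminf\gamma_T\ge g_\theta(c)$.

By continuity this also holds for $\theta=\theta_1$. Since $\cot\theta_1=2/\pi$, part 2 follows. If $c\le c_1$, take the $\theta\le\theta_1$ given by (1). Then $2\pi^2c\cot\theta=\pi\sin2\theta/D(\theta)$ and $3\pi-2\theta=D(\theta)+\sin2\theta$. So $g_\theta(c)=1-\pi/D(\theta)=\gamma(c)$, which proves part 1. ∎

## 8 CONCLUSION & FUTURE WORK

With switching costs, the scale $\log T/N$ found by Kocák et al. is a threshold of the problem itself. Above a constant multiple of it, hiding the rates does not change the regret exponent. Below a slightly smaller multiple, it costs a polynomial factor.

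Switching costs are essential to this conclusion. Without them, (4) with $w=e_0$, $\rho=1$ and a suitable $M$ gives regret $\widetilde O(\sqrt{T\min\{N,1/r\}})$ for every $r$.

We have not determined the exponent for $c_1<c<1/(2\pi^2)$. There it lies between $0.5$ and $0.5175$, and numerical evaluation puts the two bounds of Theorem 3 less than $0.004$ apart. The threshold constant is likewise known only to lie between $0.0451$ and $0.0507$. Lemma 5 bounds every $|w_k|$, whereas Theorem 1 permits large weights on unlikely counts, and this freedom may help in the remaining window.

Our learner also uses the lower bound $r$ to choose its correction. Whether one learner can attain the whole curve without knowing $r$ is open.
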